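\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal A}\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}\newcommand{\hT}{\widehat{\mathcal T}}
\newcommand{\fC}{\mathfrak C}\newcommand{\fM}{\mathfrak M}
\newcommand{\fN}{\mathfrak N}\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}\newcommand{\KK}{\mathbb K}
\newcommand{\LL}{\mathbb L}\newcommand{\F}{\mathrm F}
\newcommand{\inj}{\mathrm{inj}}
\DeclareMathOperator{\mat}{mat}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\RSS}{RSS}
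\DeclareMathOperator{\Seg}{Seg}\DeclareMathOperator{\diag}{diag}

\title{Least-Squares CP Fits Exist in High Dimensions:\\
Orthogonality and Exact Error under Rank Overspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least-squares CP estimation minimizes over a product of Segre manifolds, and the infimum may be approached only by components that diverge. Known existence guarantees for the unconstrained real problem need data close to a tensor of exactly the fitted rank. We show that high dimension gives existence even when there is no signal. For fixed order $d\ge3$ and fixed $r$, a $p\times\cdots\times p$ Gaussian tensor has a best rank-$r$ approximation with probability at least $1-e^{-cp}$. Its components are asymptotically orthogonal with equal weights, and to leading order no tensor of multilinear rank $(r,\ldots,r)$ fits better. Existence also holds in noisy CP decomposition and tensor-on-tensor regression when the rank is overspecified. The true components are then unaffected to first order, while each surplus component costs $e_d$ times as much squared error as a true one. The constant is explicit, with $e_3\approx2.746$, and it is the sharp penalty per parameter for consistent rank selection.
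\end{abstract}

\section{Introduction}

The CP model writes a tensor of order $d\ge3$ as
\begin{equation}\label{eq:cp}
\cT=\sum_{i=1}^{r_\star}\cT_i,\qquad
\cT_i=\lambda_i\,u_{1,i}\otimes\cdots\otimes u_{d,i},
\end{equation}
with weights $\lambda_i>0$ and unit factors $u_{k,i}\in\RR^p$. Given linear measurements $\cY=\cA(\cT)+\cE$, Xu and Han \cite{XH} estimate $\cT$ by applying Riemannian methods to
\begin{equation}\label{eq:ls}
\min_{Z_1,\ldots,Z_r\in\Seg}\Bigl\|\cY-\sum_{j=1}^r\cA(Z_j)\Bigr\|^2,
\end{equation}
where $\Seg$ is the Segre manifold of nonzero rank-one tensors. They prove local convergence for $r=r_\star$ and leave misspecified rank open.

For $r>r_\star$, one question comes before convergence: \emph{does \eqref{eq:ls} have a solution?} Two components can grow without bound while their sum converges to a tangent vector of $\Seg$, which generally has rank greater than two. Surplus components may therefore fit the noise either by staying apart or by colliding. Counting parameters does not decide between these options. Rank-two tensors and tangent vectors both form families of dimension $2dp-O(1)$, and both capture noise energy of order $p$. The answer depends on the leading constants, and we show that staying apart wins. Our contributions are the following.
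\begin{enumerate}
\item We prove \textbf{existence of best low-rank approximations of Gaussian tensors}, with exponentially small failure probability. These approximations obey an asymptotic Eckart--Young theorem: their components are orthogonal, and a full Tucker core brings no gain.
\item We determine the \textbf{overspecified least-squares estimator} for every measurement operator with a restricted isometry property. It exists, no true component splits, and its squared error is asymptotically $\sigma^2dp\{r_\star+(r-r_\star)e_d\}$ at noise level $\sigma$.
\item We find the \textbf{sharp penalty for rank selection}. A charge of $a\sigma^2$ per parameter selects $r_\star$ if $a>e_d$ and the largest candidate rank if $a<e_d$. AIC is in the second case for every $d\ge3$.
\end{enumerate}

\subsection{Related Work}

De Silva and Lim \cite{dSL} showed that real tensors without a best rank-two approximation fill a set of positive volume. Nonexistence forces diverging components \cite{KDS}, and it also affects tensor regression \cite{ZWH}. Existence can be restored by a coherence constraint \cite{LC}, and it holds almost surely over $\mathbb C$ \cite{QML}. The closest result for the unconstrained real problem is due to Evert and De Lathauwer \cite{ED}. They compute a neighborhood of a third-order rank-$r$ tensor in which best rank-$r$ approximations exist. Its radius vanishes when the signal has rank below $r$, so it covers neither overspecification nor pure noise.

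For Gaussian tensors, sharp constants are known at rank one, where existence is automatic. Dartois and McKenna \cite{DM1} bounded the injective norm by the Kac--Rice method, following the study of spherical spin glasses in \cite{ABC}. Bates and Sohn \cite{BS} proved the matching lower bound. Other approaches to the upper bound appear in \cite{Sto,DM2}. We extend that bound to tensors with an arbitrary core and track how it depends on the core. To our knowledge, neither the sharp constant nor existence was known for any $r\ge2$.

Our proofs use several earlier ideas: concentration of regularized log-determinants \cite{BBM}, Lehner's factorization of free operators \cite{Leh}, Chatterjee's argument for multiple valleys \cite{Cha}, and the Kempf--Ness theory of minimal vectors \cite{KN}.

\subsection{Organization}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:method} presents the tools. Section~\ref{sec:theory} states the main theorem and its statistical consequences. Section~\ref{sec:discussion} lists what remains open. All proofs are in the appendices.

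\textbf{Notation.} We write $\mat_k$ for the mode-$k$ unfolding, $\times_k$ for the mode-$k$ product, and $\|\cdot\|_*$ for the nuclear norm. The set $\fC_r$ consists of tensors of real CP rank at most $r$, and $\fM_r$ of tensors whose unfoldings all have rank at most $r$. Thus $\fC_r\subset\overline{\fC}_r\subset\fM_r$. The injective norm $\|Z\|_\inj$ is the maximum of $\langle Z,V\rangle$ over unit rank-one $V$. Expanding in an orthonormal product basis gives
\begin{equation}\label{eq:basic}
|\langle Z,D\rangle|\le R^{d/2}\|Z\|_\inj\|D\|_\F,\qquad D\in\fM_R.
\end{equation}
The tensor $\cW\in(\RR^p)^{\otimes d}$ has independent $\mathcal N(0,1)$ entries. Constants $c,C$ never depend on $p$.

\section{Model and Problem Formulation}\label{sec:model}

We observe $\cY=\cA(\cT)+\cE$, where $\cA$ maps $(\RR^p)^{\otimes d}$ linearly to a Euclidean space and $\cE\sim\mathcal N(0,\sigma^2I)$. The case $r_\star=0$ is allowed. The fitted rank is $r=r_\star+s\ge1$ with $s\ge0$, and $\RSS(Z)=\|\cY-\cA(Z)\|^2$.

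\begin{assumption}\label{ass}
For parameters $\mu>0$ and $\delta\in(0,1)$:
\begin{enumerate}
\item[(i)] each factor matrix $U_k=[u_{k,1},\ldots,u_{k,r_\star}]$ satisfies $U_k^\top U_k\succeq\mu^2I$;
\item[(ii)] $\lambda_i\ge\sigma\sqrt p/\delta$ for every $i$;
\item[(iii)] $(1-\delta)\|D\|_\F\le\|\cA(D)\|\le(1+\delta)\|D\|_\F$ for all $D\in\fM_{2r}$.
\end{enumerate}
\end{assumption}

Condition (i) holds if the pairwise coherence $\eta$ satisfies $(r_\star-1)\eta\le1-\mu^2$. Condition (ii) has the same order in $p$ as the signal strength in \cite{XH}. The ratios of the weights are unrestricted.

\textbf{Tensor Decomposition.} Here $\cA$ is the identity, and (iii) is automatic.

\textbf{Tensor-on-Tensor Regression.} We observe $\cY_m=\langle\mathcal X_m,\cT\rangle_{\rm in}+\cE_m$ for $m=1,\ldots,n$, with contraction over the first $d_{\rm in}\le d$ modes. All entries of the $\mathcal X_m$ and $\cE_m$ are independent centered Gaussians, with variances $\sigma_X^2$ and $\sigma_\xi^2$. Stacking the responses and dividing by $\sigma_X\sqrt n$ gives the model above, with $\sigma=\sigma_\xi/(\sigma_X\sqrt n)$.

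Let $S_k$ be the column space of $U_k$, let $P_k$ project onto it, and set $Q_k=I-P_k$. Define the mutually orthogonal subspaces
\[
\KK=S_1\otimes\cdots\otimes S_d,\qquad
\LL_k=\Bigl\{\sum_{i=1}^{r_\star}u_{1,i}\otimes\cdots\otimes w_{k,i}\otimes\cdots\otimes u_{d,i}:w_{k,i}\perp S_k\Bigr\},
\]
where $w_{k,i}$ occupies mode $k$. Let $\Xi$ be the projection of $\cA^*(\cE)$ onto $\LL=\bigoplus_k\LL_k$. Collecting the terms with index $i$ gives $\Xi=\sum_i\xi_i$, with $\xi_i$ tangent to $\Seg$ at $\cT_i$. These tensors do not depend on $r$.

\section{Method}\label{sec:method}

Call a tensor \emph{flat} if all nonzero singular values of its unfoldings are equal. We show that noise correlates best with flat tensors, and that a flat tensor of full multilinear rank cannot be a limit of diverging components.

\subsection{Background: The Ground-State Constant}

Let $\zeta>0$ be the unique solution of
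\begin{equation}\label{eq:zeta}
\frac1d=\int_0^1\frac{1-t}{1+\zeta t}\,dt=\frac{(1+\zeta)\log(1+\zeta)}{\zeta^2}-\frac1\zeta,
\end{equation}
and define
\[
z=(1+\zeta)^{-1/2},\qquad h=z(d+\zeta),\qquad
e_d=\frac{h^2}{d}=\frac{(d+\zeta)^2}{d(1+\zeta)}.
\]
Numerically, $e_3\approx2.746$ and $e_4\approx3.219$. The AM--GM inequality gives $e_d\ge4(d-1)/d>2$. Jensen's inequality in \eqref{eq:zeta} gives $1+\zeta/3\ge d/2$, so $\zeta>d-2$. From this and \eqref{eq:zeta},
\begin{equation}\label{eq:z}
(d-1)z^2<1,\qquad d(z^2-1-2\log z)=z^2\zeta^2.
\end{equation}
The number $\sqrt{e_d}$ is the ground-state energy of the pure spherical $d$-spin model \cite[Proposition~3]{CS}. We use the following result of \cite{DM1} and \cite[Corollary~2.11]{BS}:
\begin{equation}\label{eq:inj}
p^{-1/2}\,\E\|\cW\|_\inj\longrightarrow h.
\end{equation}

\subsection{Noise Favors Flat Tensors}

Let $\fN_s$ be the set of tensors $N$ with $\operatorname{rank}(Q_k\mat_kN)\le s$ for all $k$. It equals $\fM_s$ when $r_\star=0$. For $N\in\fN_s$, define
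\[
\Omega(N)=\sum_{k=1}^d\bigl(\sqrt s\,\|N\|_\F-\|Q_k\mat_kN\|_*\bigr).
\]
Each term is nonnegative by Cauchy--Schwarz. The sum vanishes only if $N\in\bigotimes_kS_k^\perp$ and each unfolding has $s$ equal leading singular values.

\begin{theorem}[Noise inequality]\label{thm:noise}
Fix $d\ge3$, $r_\star\ge0$, $s\ge1$ and $\tau>0$. There is $c>0$ such that, for all large $p$, with probability at least $1-e^{-cp}$,
\[
p^{-1/2}\langle\cW,N\rangle\le(h\sqrt s+\tau)\|N\|_\F-z\,\Omega(N)
\qquad\text{for all }N\in\fN_s.
\]
\end{theorem}

The constant $h\sqrt s$ is attained asymptotically by sums of nearly orthogonal rank-one tensors. Call unit rank-one tensors $V_j=\bigotimes_kv_{k,j}$, $j\le s$, with unit factors \emph{$\tau$-separated} if $|\langle v_{k,i},v_{k,j}\rangle|\le\tau$ for $i\ne j$ and $\|P_kv_{k,j}\|\le\tau$, for all $k$ and $j$.

\begin{lemma}[Orthogonal near-maximizers]\label{lem:peaks}
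For fixed $r_\star,s,\tau$, with the maximum taken over $\tau$-separated tuples,
\[
\liminf_{p\to\infty}p^{-1/2}\,\E\max\langle\cW,V_1+\cdots+V_s\rangle\ge sh.
\]
\end{lemma}

For example, take $d=3$, $s=2$ and $r_\star=0$. The best unit rank-two tensor has correlation about $4.059\sqrt p$ with $\cW$. For tangent vectors of the form $(w_1\otimes u_2\otimes u_3+u_1\otimes w_2\otimes u_3+u_1\otimes u_2\otimes w_3)/\sqrt3$, with $u_k,w_k$ orthonormal, Theorem~\ref{thm:noise} gives at most $4.023\sqrt p$.

\subsection{Flat Tensors Do Not Degenerate}

The next two lemmas concern sequences of tensors with fixed $d\ge3$ and $r$. The ambient dimensions may vary, and we suppress the sequence index.

\begin{lemma}[Flatness]\label{lem:flat}
Let $G\in\overline{\fC}_r$, and suppose that the $r$ largest singular values of every unfolding tend to $1$. Then $G$ eventually has CP rank exactly $r$. In any $r$-term decomposition, the weights tend to $1$ and the Gram matrix of the factors in each mode tends to $I_r$. If $V$ is a unit rank-one tensor with $\langle G,V\rangle\to1$, then $V$ is within $o(1)$ of a component.
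\end{lemma}

\begin{lemma}[Stability for arbitrary weight ratios]\label{lem:stable}
Let $Z=\sum_{j\le r}Z_j$ be a CP decomposition whose weights are at least $c_0>0$ and whose factor matrices $A_k$ satisfy $A_k^\top A_k\succeq c_0^2I$. If $\widehat Z=\sum_{j\le r}\widehat Z_j$ is a sum of rank-one tensors with $\|\widehat Z-Z\|_\F\to0$, then after relabeling $\|\widehat Z_j-Z_j\|_\F\to0$ for each $j$.
\end{lemma}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Existence and Structure of the Least-Squares Fit}

Call $\hT\in\fM_r$ a \emph{near-minimizer} if $\RSS(\hT)\le\inf_{\fC_r}\RSS+\delta\sigma^2p$. The Tucker least-squares estimator is one example.

\begin{theorem}[Overspecified least squares]\label{thm:main}
Fix $d\ge3$, $r_\star$, $s$, $\mu>0$ and $\varepsilon>0$. There are $\delta,c>0$ and $p_0$ such that, if $p\ge p_0$ and Assumption~\ref{ass} holds, then the following statements hold with probability at least $1-e^{-cp}$.
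\begin{enumerate}
\item[(a)] $\RSS$ attains its infimum over $\fC_r$ at a unique tensor, and \eqref{eq:ls} has a unique solution up to ordering.
\item[(b)] For every near-minimizer $\hT$, both $\|\hT-\cT\|_\F^2$ and $\|\cE\|^2-\RSS(\hT)$ are within $\varepsilon\sigma^2p$ of
\[
\sigma^2dp\,(r_\star+s\,e_d).
\]
\item[(c)] Every near-minimizer in $\overline{\fC}_r$ has CP rank exactly $r$ and a unique decomposition into components $\hT_j=\widehat\lambda_j\bigotimes_k\widehat u_{k,j}$. After relabeling,
\begin{align*}
\|\hT_i-\cT_i-\xi_i\|_\F&\le\varepsilon\sigma\sqrt p &&(i\le r_\star),\\
|\widehat\lambda_j-h\sigma\sqrt p|\le\varepsilon\sigma\sqrt p,\qquad
\max_k\max_{i\ne j}|\langle\widehat u_{k,i},\widehat u_{k,j}\rangle|&\le\varepsilon &&(j>r_\star).
\end{align*}
\end{enumerate}
\end{theorem}

Since $\xi_i$ does not depend on $r$, the first $r_\star$ fitted components agree with those of the correctly specified estimator, up to a small fraction of their statistical error.

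\begin{remark}
The signal may also contain weak components whose weights sum to at most $\delta\sigma\sqrt p$. Absorb their image under $\cA$ into $\cE$. By \eqref{eq:basic}, this changes the tolerance in conditions (G1)--(G4) of the proof by $O(\delta)$, so the theorem still holds.
\end{remark}

\subsection{Implications in Statistics and Machine Learning}

\begin{corollary}[Eckart--Young for Gaussian tensors]\label{cor:gauss}
Fix $d\ge3$, $r\ge1$ and $\varepsilon>0$. For large $p$, with probability at least $1-e^{-cp}$, the tensor $\cW$ has a unique best approximation in $\fC_r$. Its weights lie within $\varepsilon\sqrt p$ of $h\sqrt p$, and its factors have pairwise coherence at most $\varepsilon$. Its squared norm, and that of the best approximation in $\fM_r$, lie within $\varepsilon p$ of $rh^2p$.

For $d=3$ and $r=2$, the probability that no best approximation exists is also at least $e^{-Cp}$.
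\end{corollary}

\begin{corollary}[Tensor-on-tensor regression]\label{cor:reg}
Fix $d,r_\star,s,\mu,\varepsilon$, and suppose Assumption~\ref{ass}(i) holds. There is $C$ such that, if $n\ge Cp$ and $\min_i\lambda_i\ge C(\sigma_\xi/\sigma_X)\sqrt{p/n}$, then Theorem~\ref{thm:main} applies to the regression model with $\sigma^2=\sigma_\xi^2/(n\sigma_X^2)$.
\end{corollary}

Let $\mathrm{df}=d(p-1)+1$ be the dimension of $\Seg$.

\begin{corollary}[Sharp rank penalty]\label{cor:rank}
Fix $r>r_\star$ and $a\ge0$ with $a\ne e_d$. Let $\widehat r$ minimize
\[
\inf_{\fC_j}\RSS+a\,\sigma^2j\,\mathrm{df}
\]
over $j\in\{0,\ldots,r\}$. Suppose Assumption~\ref{ass} holds with $\delta$ sufficiently small. For large $p$, with probability at least $1-e^{-cp}$, we have $\widehat r=r_\star$ if $a>e_d$, and $\widehat r=r$ if $a<e_d$.
\end{corollary}

AIC corresponds to $a=2$. For matrices the largest singular value of the noise is about $2\sigma\sqrt p$, which puts AIC exactly at the threshold. For tensors it is strictly below.

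\section{Discussion and Future Extensions}\label{sec:discussion}

For the models studied here, least squares over a product of Segre manifolds is well posed in high dimensions even when the rank is too large. Three restrictions remain. First, the dimensions are equal, because we rely on \eqref{eq:inj}, and the rank is fixed. It would be interesting to know how fast $r$ can grow before existence fails. Second, weights between $\delta\sigma\sqrt p$ and $\sigma\sqrt p/\delta$ are not covered. Third, our results describe global minimizers and near-minimizers. They do not say that a local algorithm finds one, or that its iterates stay bounded at higher values of the loss.

\appendix

\section{Proof of Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Put $r=r_\star+s$ and $m=p-r$. By rotational invariance, we may assume that each $S_k$ is spanned by the first $r_\star$ coordinate vectors.

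\smallskip\noindent\emph{Step 1 (Reduction to one core).}
Every unit $N\in\fN_s$ has the form
\[
N(G,V)=G\times_1(I_{r_\star}\oplus V_1)\cdots\times_d(I_{r_\star}\oplus V_d),
\]
where $G\in(\RR^r)^{\otimes d}$ has unit norm and each $V_k$ lies in the Stiefel manifold $\mathrm{St}$ of $(s+m)\times s$ matrices with orthonormal columns. Let $\rho_k$ be the Gram matrix of the last $s$ rows of $\mat_kG$. Then
\[
\nu(G):=\sum_k\tr\rho_k^{1/2}=\sum_k\|Q_k\mat_kN\|_*.
\]
Call $G$ \emph{generic} if each $\rho_k$ has distinct positive eigenvalues. This is the nonvanishing of a polynomial, and suitable diagonal cores satisfy it, so generic cores are dense. We will show that, for fixed generic $G$ and $y>0$, the field $H(V)=\langle\cW,N(G,V)\rangle$ satisfies
\begin{equation}\label{eq:tail}
\mathbb P\bigl\{\max H\ge\sqrt m\,(z\nu(G)+y)\bigr\}
\le\exp\Bigl\{-\frac m2(y^2-z^2\zeta^2s)+o(m)\Bigr\}.
\end{equation}
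This suffices. Indeed, $h\sqrt s-z\Omega(N)=z\nu(G)+z\zeta\sqrt s$. Apply \eqref{eq:tail} with $y=z\zeta\sqrt s+\tau/2$ to a sufficiently fine finite net of generic cores, chosen independently of $p$. By \eqref{eq:inj} and Gaussian concentration, $\|\cW\|_\inj\le(h+1)\sqrt p$ with probability at least $1-e^{-cp}$. The bound then extends to all cores by \eqref{eq:basic} and the uniform continuity of $\nu$.

\smallskip\noindent\emph{Step 2 (Gradient and Hessian).}
The law of $H$ is invariant under the transitive action of $O(s+m)^d$, so it is enough to work at $V_k=\binom{I_s}{0}$. Use the chart
\[
V_k=\binom{(I-\Delta_k^\top\Delta_k)^{1/2}}{\Delta_k}e^{A_k},
\qquad\Delta_k\in\RR^{m\times s},\quad A_k=-A_k^\top,
\]
whose differential at zero is an isometry for the Frobenius metric. Call an index of $\cW$ \emph{inner} if it is at most $r$, and \emph{outer} otherwise. Let $W_0$ be the block of $\cW$ with all indices inner. For an $s\times s$ matrix $M$, write $M^{(k)}G=G\times_k(0\oplus M)$.

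The gradient in $\Delta_k$ has $m$ independent $\mathcal N(0,\rho_k)$ rows. It involves only entries of $\cW$ whose single outer index is in mode $k$. The derivative in $(A_k)$ is $\langle W_0,\sum_kA_k^{(k)}G\rangle$. If $\sum_kA_k^{(k)}G=0$, then the rotations $e^{tA_k}$ jointly fix $G$, so $A_k$ commutes with $\rho_k$. Since $\rho_k$ has simple spectrum and $A_k$ is skew, this forces $A_k=0$. Hence the gradient is a nondegenerate Gaussian vector, with density at zero
\[
f_0=C_G(2\pi)^{-dsm/2}\prod_k(\det\rho_k)^{-m/2}.
\]

To describe the Hessian, let $\alpha=(k,l,\iota)$ range over pairs $k<l$ and choices $\iota$ of inner indices in the other $d-2$ modes. Let $W_\alpha$ be the $m\times m$ slice of $\cW$ at $\iota$ with outer indices in modes $k$ and $l$. Let $G_\alpha$ be the $ds\times ds$ block matrix whose only nonzero block is in position $(k,l)$ and equals the slice of $G$ at $\iota$, restricted to the last $s$ indices in modes $k$ and $l$. Define $\Lambda=\diag(\Lambda_k)$, with $\Lambda_k$ symmetric, by $\tr(\Lambda_kM)=\langle W_0,M^{(k)}G\rangle$ for symmetric $M$. Expanding $H$ to second order shows that the $\Delta$ block of $-\nabla^2H$ is $\sqrt m\,K$, where
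\[
K=m^{-1/2}\Lambda\otimes I_m-B,\qquad
B=m^{-1/2}\sum_\alpha\bigl(G_\alpha\otimes W_\alpha+G_\alpha^\top\otimes W_\alpha^\top\bigr).
\]
The matrix $B$ is independent of $W_0$ and the gradient. The $A$ block of the Hessian has bounded dimension and norm $O(\|W_0\|_\F)$.

Define
\[
\Phi(M)=\sum_\alpha\bigl(G_\alpha MG_\alpha^\top+G_\alpha^\top MG_\alpha\bigr),\qquad
Z_k=z\rho_k^{-1/2},\qquad Z=\diag(Z_k),\qquad
\widetilde G=\sum_kZ_k^{(k)}G.
\]
Then $\Phi(I)\preceq(d-1)\diag(\rho_k)$, and $\|Z_k^{(k)}G\|_\F^2=\tr(\rho_kZ_k^2)=sz^2$. Consequently,
\begin{equation}\label{eq:ids}
\begin{gathered}
\tr(Z\Lambda)=\langle W_0,\widetilde G\rangle,\qquad
\langle G,\widetilde G\rangle=z\nu(G),\\
\tr(Z\Phi(Z))=\sum_{k\ne l}\langle Z_k^{(k)}G,Z_l^{(l)}G\rangle=\|\widetilde G\|_\F^2-dsz^2.
\end{gathered}
\end{equation}

\smallskip\noindent\emph{Step 3 (An explicit limiting determinant).}
The matrices $W_\alpha/\sqrt m$ converge in expected $*$-moments to a free circular family \cite{Voi,HP}. Realize this family as $\ell_\alpha+(\ell'_\alpha)^*$, where the $\ell_\alpha,\ell'_\alpha$ are creation operators of orthonormal vectors on the full Fock space. They are isometries with orthogonal ranges, and their adjoints kill the vacuum. The vacuum state $\varphi$ is a trace on the algebra generated by the circular family. Write $\Tr=\tr\otimes\varphi$. The limit of $B$ is $b=L+L^*$, where
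\[
L=\sum_\alpha\bigl(G_\alpha\otimes\ell_\alpha+G_\alpha^\top\otimes\ell'_\alpha\bigr),
\qquad L^*ML=\Phi(M).
\]
By \eqref{eq:z}, $\|LZ\|^2=\|Z\Phi(I)Z\|\le(d-1)z^2<1$. Thus, for $0\le t\le1$, the operator
\[
a_t=Z^{-1}+t^2\Phi(Z)-tb=(Z^{-1}-tL)^*Z(Z^{-1}-tL)
\]
is positive and invertible. Its inverse is $J_tZ^{-1}J_t^*$, with $J_t=\sum_{j\ge0}Z(tLZ)^j$. Since $L^*$ kills the vacuum,
\begin{equation}\label{eq:vac}
(\mathrm{id}\otimes\varphi)(a_t^{-1})=Z.
\end{equation}
The identity $\Tr(a_t^{-1}a_t)=ds$ now gives $\Tr(a_t^{-1}b)=t\tr(Z\Phi(Z))$. Therefore
\[
\frac{d}{dt}\Tr\log a_t=\Tr\bigl\{a_t^{-1}(2t\Phi(Z)-b)\bigr\}=t\tr(Z\Phi(Z)),
\]
and integration yields
\begin{equation}\label{eq:logdet}
\Tr\log a_1=-\log\det Z+\tfrac12\tr(Z\Phi(Z)).
\end{equation}

\smallskip\noindent\emph{Step 4 (The determinant at a local maximum).}
Choose $\theta>0$ with $a_1\succeq2\theta I$. Let $f$ equal $\log$ on $[\theta,\infty)$, and extend it to $\RR$ by its tangent line at $\theta$. Then $f$ is concave, $C^1$ and Lipschitz, and $f\ge\log$ on $(0,\infty)$. Put $K_0=(Z^{-1}+\Phi(Z))\otimes I_m-B$. Concavity of $\tr f$ gives
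\[
\tr f(K)\le\tr f(K_0)+\tr\bigl[f'(K_0)\bigl\{(m^{-1/2}\Lambda-Z^{-1}-\Phi(Z))\otimes I_m\bigr\}\bigr].
\]
The matrix $K_0$ does not involve $W_0$, and its expected matrix-valued moments converge to those of the bounded operator $a_1$. This convergence extends to continuous functions of polynomial growth, in particular to $f$ and $f'$. By \eqref{eq:vac} and \eqref{eq:logdet},
\[
\E_B\tr f(K)\le\sqrt m\tr(Z\Lambda)
-m\bigl\{\log\det Z+ds+\tfrac12\tr(Z\Phi(Z))\bigr\}
+\epsilon_m\bigl(m+\sqrt m\|W_0\|_\F\bigr),
\]
with deterministic $\epsilon_m\to0$. As a function of the $W_\alpha$, $\tr f(K)$ is $O(1)$-Lipschitz, uniformly in $W_0$. Gaussian concentration therefore gives
\begin{equation}\label{eq:det}
\E_B\bigl[\det K\,\mathbf 1\{K\succeq0\}\bigr]\le\E_Be^{\tr f(K)}\le C\exp\{\E_B\tr f(K)\}.
\end{equation}

\smallskip\noindent\emph{Step 5 (Kac--Rice).}
Let $u=\sqrt m(z\nu(G)+y)$. The field is smooth and its gradient is nondegenerate, so the Kac--Rice formula \cite[Chapter~6]{AW} bounds the probability in \eqref{eq:tail} by
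\[
\operatorname{vol}(\mathrm{St})^d\,f_0\;
\E\bigl[\det(-\nabla^2H)\,\mathbf 1\{\nabla^2H\preceq0,\ H\ge u\}\bigm|\nabla H=0\bigr].
\]
By Fischer's inequality, the determinant is at most the product of the determinants of its $\Delta$ and $A$ blocks. This product is at most $Cm^{dsm/2}\det K\,(1+\|W_0\|_\F)^C$. The volume of $\mathrm{St}$ is a constant times a product of $s$ sphere volumes, so it equals $(2\pi e/m)^{sm/2}e^{o(m)}$.

We now multiply these factors with \eqref{eq:det}. Since $\log\det Z=ds\log z-\frac12\sum_k\log\det\rho_k$, all the determinants of the $\rho_k$ cancel. At the base point $H=\langle W_0,G\rangle$, and we bound $\mathbf 1\{H\ge u\}$ by $e^{y\sqrt m(H-u)}$. Using \eqref{eq:ids}, the resulting bound is
\begin{multline*}
\exp\Bigl\{\frac{dsm}2(z^2-1-2\log z)-\frac m2\|\widetilde G\|_\F^2-my(z\nu(G)+y)+o(m)\Bigr\}\\
\times\E\Bigl[e^{\sqrt m\langle W_0,\widetilde G+yG\rangle+\epsilon_m\sqrt m\|W_0\|_\F}(1+\|W_0\|_\F)^C\Bigm|\nabla H=0\Bigr].
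\end{multline*}
Given $\nabla H=0$, the vector $W_0$ is a centered Gaussian of bounded dimension with covariance at most $I$. The exponential tilt shifts it by $O(\sqrt m)$, so the last expectation is at most $\exp\{m\|\widetilde G+yG\|_\F^2/2+o(m)\}$. Finally,
\[
\|\widetilde G+yG\|_\F^2=\|\widetilde G\|_\F^2+2yz\nu(G)+y^2.
\]
Substituting this and the second identity in \eqref{eq:z} proves \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale so that $\sigma\sqrt p=1$, and put $X(D)=\langle\cE,\cA(D)\rangle$. Define the gain of a fit by
\[
g(Z)=\|\cE\|^2-\RSS(Z)=2X(Z-\cT)-\|\cA(Z-\cT)\|^2.
\]

\smallskip\noindent\emph{Step 1 (A good event).}
For $\tau\in(0,1)$, consider the following conditions.
\begin{enumerate}
\item[(G1)] $\|\cA^*(\cE)\|_\inj\le h+\tau$.
\item[(G2)] $|X(K)|\le\tau\|K\|_\F$ for $K\in\KK$, and $\bigl|\|\Xi\|_\F^2-dr_\star\bigr|\le\tau$.
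\item[(G3)] $X(N)\le(h\sqrt s+\tau)\|N\|_\F-z\Omega(N)$ for $N\in\fN_s$.
\item[(G4)] Some $\tau$-separated tuple satisfies $X(V_1+\cdots+V_s)\ge sh-\tau$.
\end{enumerate}
We claim that they hold with probability at least $1-e^{-cp}$ when $\delta$ is small and $p$ is large, depending on $\tau$.

The spaces $\KK$ and $\LL$ lie in $\fM_{2r}$ and have dimensions $r_\star^d$ and $dr_\star(p-r_\star)$. On each of them, the projection of $\cA^*(\cE)$ has covariance between $(1-\delta)^2I/p$ and $(1+\delta)^2I/p$. This gives (G2). If $s=0$, then $\fN_0=\KK$, so (G3) follows from (G2) and (G4) is void.

For the other conditions, put $X_0(D)=\langle\cW,D\rangle/\sqrt p$. Let $\mathcal K\subset\fM_r$ be compact with norms at most $r$, and let $\psi$ be continuous on $\mathcal K$. Differences of elements of $\mathcal K$ lie in $\fM_{2r}$. The Sudakov--Fernique inequality for processes with equal means \cite[Theorem~2.2.3]{AT} therefore gives
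\[
\E\max_{\mathcal K}\{(1-\delta)X_0-\psi\}\le\E\max_{\mathcal K}\{X-\psi\}\le\E\max_{\mathcal K}\{(1+\delta)X_0-\psi\}.
\]
By \eqref{eq:basic} and \eqref{eq:inj}, replacing $X_0$ by $X$ changes the expected maximum by $O(\delta)$. Both maxima deviate from their means by more than $t$ with probability at most $2e^{-ct^2p}$. Take $\mathcal K$ to be the unit rank-one tensors, the unit sphere of $\fN_s$, and the sums of $\tau$-separated tuples. Then \eqref{eq:inj}, Theorem~\ref{thm:noise} and Lemma~\ref{lem:peaks} give (G1), (G3) and (G4), respectively.

The rest of the proof of (b) and (c) is deterministic. Consider any sequence of instances satisfying Assumption~\ref{ass} and (G1)--(G4) with $\delta,\tau\to0$, and any near-minimizers $\hT$. It suffices to prove (b) and (c) eventually, with $o(1)$ in place of $\varepsilon$. For tensors, $o(1)$ refers to the Frobenius norm. All tensors to which we apply $X$ have bounded multilinear rank, so $|X(D)|\le C\|D\|_\F$ by (G1) and \eqref{eq:basic}.

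\smallskip\noindent\emph{Step 2 (A competitor).}
By the Schur product theorem, the Gram matrix of the tensors $\bigotimes_{l\ne k}u_{l,i}$, $i\le r_\star$, is at least $\mu^2I$. Hence the vectors $w_{k,i}$ that represent $\Xi$ are bounded. If $r_\star\ge1$, it also follows that
\begin{equation}\label{eq:gap}
\sigma_{r_\star}(\mat_k\cT)\ge\mu^2/\delta,
\end{equation}
where $\sigma_j$ denotes the $j$th singular value. Set
\[
\cT_i'=\lambda_i\bigotimes_k(u_{k,i}+w_{k,i}/\lambda_i)=\cT_i+\xi_i+o(1).
\]
With $V_j$ from (G4), the tensor $Z=\sum_i\cT_i'+h\sum_jV_j$ belongs to $\fC_r$. The tensors $\Xi,V_1,\ldots,V_s$ have pairwise inner products $o(1)$, and $X(\Xi)=\|\Xi\|_\F^2$. Thus $g(Z)\ge dr_\star+sh^2-o(1)$, and so
\begin{equation}\label{eq:lower}
g(\hT)\ge dr_\star+sh^2-o(1).
\end{equation}

\smallskip\noindent\emph{Step 3 (The surplus part is flat).}
Let $D=\hT-\cT\in\fM_{2r}$. By \eqref{eq:lower} and Assumption~\ref{ass}(iii), $\|D\|_\F=O(1)$. Decompose $D=K+L+N$ orthogonally, with $K\in\KK$ and $L\in\LL$.

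Let $\Pi_k$ project onto the row space of $\mat_k\cT$. Split $\mat_k\hT$ into blocks $M_{11},M_{12},M_{21},M_{22}$ according to $(P_k,Q_k)$ and $(\Pi_k,I-\Pi_k)$. By \eqref{eq:gap}, $\|M_{11}^{-1}\|=o(1)$, while the other blocks are bounded. The Schur complement $M_{22}-M_{21}M_{11}^{-1}M_{12}$ has rank at most $s$. Also,
\[
M_{22}=Q_k(\mat_kD)(I-\Pi_k)=Q_k\mat_kN.
\]
So $Q_k\mat_kN$ is within $o(1)$ of a matrix of rank at most $s$. This is immediate if $r_\star=0$. Project $N$ in each mode onto the sum of $S_k$ and a leading $s$-dimensional left singular space of $Q_k\mat_kN$. The result is a tensor $N'\in\fN_s$ with $N'=N+o(1)$.

Using $X(L)=\langle\Xi,L\rangle$, (G2) and (G3), we obtain
\[
g(\hT)\le dr_\star+sh^2-\|K\|_\F^2-\|L-\Xi\|_\F^2
-\bigl(\|N'\|_\F-h\sqrt s\bigr)^2-2z\Omega(N')+o(1).
\]
By \eqref{eq:lower}, each of the four subtracted terms tends to zero. Hence both $g(\hT)$ and $\|D\|_\F^2$ tend to $dr_\star+sh^2$, which proves (b).

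Moreover, $\|Q_k\mat_kN'\|_*\to sh$, so
\[
\sum_{j\le s}\bigl\{\sigma_j(Q_k\mat_kN')-h\bigr\}^2
\le\|N'\|_\F^2-2h\|Q_k\mat_kN'\|_*+sh^2\longrightarrow0.
\]
It follows that $P_k\mat_kN'\to0$. With $N''=N'\times_1Q_1\cdots\times_dQ_d$, we conclude that
\begin{equation}\label{eq:structure}
\hT=\cT+\Xi+N''+o(1),
\end{equation}
where $N''\in\fM_s\cap\bigotimes_kS_k^\perp$ and the $s$ leading singular values of each unfolding of $N''$ tend to $h$.

\smallskip\noindent\emph{Step 4 (No degeneracy).}
Suppose now that $\hT\in\overline{\fC}_r$. Choose orthonormal bases $(b_{k,i})_{i\le r_\star}$ of the spaces $S_k$. Let $B_k$ be the invertible map that is the identity on $S_k^\perp$ and sends $u_{k,i}$ to $(h/\lambda_i)^{1/d}b_{k,i}$. Then $\|B_kP_k\|\to0$, and eventually $\|B_k\|\le1$. Applying these maps sends $\Xi$ to $o(1)$ and fixes $N''$. By \eqref{eq:structure},
\[
G:=h^{-1}\,\hT\times_1B_1\cdots\times_dB_d=\sum_{i\le r_\star}\bigotimes_kb_{k,i}+N''/h+o(1).
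\]
The tensor $G$ lies in $\overline{\fC}_r$, and the $r$ leading singular values of each unfolding tend to $1$. By Lemma~\ref{lem:flat}, it has CP rank $r$ with linearly independent factors in every mode. The same holds for $\hT$, because the $B_k$ are invertible. Its decomposition is unique by Kruskal's theorem \cite{Kru}.

\smallskip\noindent\emph{Step 5 (The components).}
By the last assertion of Lemma~\ref{lem:flat}, each $\bigotimes_kb_{k,i}$ is within $o(1)$ of a component of $G$. Subtracting these components gives $N''=h\sum_{j\le s}V_j'+o(1)$ for an $o(1)$-separated tuple $(V_j')$. Thus \eqref{eq:structure} becomes
\[
\hT=\sum_{i\le r_\star}\cT_i'+h\sum_{j\le s}V_j'+o(1).
\]
The decomposition on the right satisfies the hypotheses of Lemma~\ref{lem:stable}, which proves (c).

\smallskip\noindent\emph{Step 6 (Existence and uniqueness).}
By Assumption~\ref{ass}(iii), $\cA$ is bi-Lipschitz on $\overline{\fC}_r$, so $\cA(\overline{\fC}_r)$ is closed. The distance to a closed set is differentiable almost everywhere, and at such points the nearest point is unique. Since $\cY$ has a density, $\RSS$ almost surely has a unique minimizer on $\overline{\fC}_r$. It is a near-minimizer, so by (c) it has rank exactly $r$ and a unique decomposition. This proves (a).
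\end{proof}

\section{Proof of Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
The first part is Theorem~\ref{thm:main} with $r_\star=0$, $\sigma=1$ and $\cA$ the identity.

For the second part, we use two facts from \cite[Theorem~8.1]{dSL}. No rank-three tensor in $\RR^{2\times2\times2}$ has a best rank-two approximation, and the rank-three tensors contain a nonempty open set. Fix a unit tensor $G_0$ in this open set and pad it with zeros. We claim that there is $\epsilon_0>0$, independent of $p$, such that no $Y$ with $\|Y-G_0\|_\inj\le\epsilon_0$ has a best rank-two approximation.

Suppose instead that $\|Y_n-G_0\|_\inj\to0$ and that $Z_n$ maximizes $2\langle Y_n,Z\rangle-\|Z\|_\F^2$ over $\fC_2$. By \eqref{eq:basic}, the $Z_n$ are bounded and asymptotically minimize $\|G_0-Z\|_\F$. Projection onto $\RR^{2\times2\times2}$ preserves $\fC_2$, so by Pythagoras $Z_n$ is within $o(1)$ of this subspace. Along a subsequence, $Z_n$ converges to a point $Z_0$ of $\overline{\fC}_2\cap\RR^{2\times2\times2}$ nearest to $G_0$. This point has rank three, so all its unfoldings have rank two. Hence the mode subspaces of $Z_n$ converge to $\RR^2$. The compression of $Y_n$ to these subspaces converges to $G_0$ in suitable orthonormal bases, so it eventually has rank three. But $Z_n$ is a best rank-two approximation of this compression, a contradiction.

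Put $t=(h+1)/\epsilon_0$. For a symmetric set $\mathcal K$, the Gaussian shift inequality gives $\mathbb P\{\cW\in v+\mathcal K\}\ge e^{-\|v\|_\F^2/2}\,\mathbb P\{\cW\in\mathcal K\}$. Thus, for large $p$,
\[
\mathbb P\bigl\{\|\cW-t\sqrt p\,G_0\|_\inj\le(h+1)\sqrt p\bigr\}\ge\tfrac12e^{-t^2p/2}.
\]
On this event, the claim applies to $\cW/(t\sqrt p)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Fixing the output indices of $D\in\fM_{2r}$ gives a tensor of order $d_{\rm in}$ whose unfoldings have rank at most $2r$. The unit tensors of this kind have Gaussian width $O(\sqrt p)$. This follows from \eqref{eq:basic} and \eqref{eq:inj}, since a Gaussian tensor of order $d_{\rm in}$ is a slice of $\cW$. By the matrix deviation inequality \cite[Theorem~9.1.1]{Ver} and Gaussian concentration, the normalized design preserves all their norms up to a factor $1\pm\delta$, with probability at least $1-e^{-p}$, once $n\ge Cp/\delta^2$. Summing squares over the output indices gives Assumption~\ref{ass}(iii). Now apply Theorem~\ref{thm:main} conditionally on the design.
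\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Rescale so that $\sigma\sqrt p=1$, and subtract $\|\cE\|^2$ from the criterion. For $r_\star\le j\le r$, Theorem~\ref{thm:main}(b) shows that the result is within $\varepsilon+o(1)$ of
\[
d(a-1)r_\star+d(a-e_d)(j-r_\star).
\]
For $j=0=r_\star$ this is trivial. Take $\varepsilon<d|a-e_d|/3$. If $j<r_\star$ and $Z\in\fC_j$, then $\|Z-\cT\|_\F\ge\mu^2/\delta$ by \eqref{eq:gap}. By (G1),
\[
\RSS(Z)-\|\cE\|^2\ge(1-\delta)^2\|Z-\cT\|_\F^2-C\|Z-\cT\|_\F.
\]
For small $\delta$, this exceeds the criterion at $j=r_\star$.
\end{proof}

\section{Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:peaks}]
We adapt the chaos argument of \cite{Cha}. For $x\in(\mathbb S^{p-1})^d$, let $H_W(x)=p^{-1/2}\langle W,\bigotimes_kx_k\rangle$. Fix $\beta>d$. Let $\pi_W$ be the probability measure with density proportional to $e^{\beta pH_W}$ with respect to the uniform probability measure. Put
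\[
R(x,x')=\sum_k\langle x_k,x_k'\rangle^2,\qquad
\chi(x,x')=\prod_k\langle x_k,x_k'\rangle,
\]
so that $|\chi|\le R$. Let $W,W'$ be standard Gaussian tensors with entrywise correlation $t$. Given them, draw $x,y\sim\pi_W$ and $x',y'\sim\pi_{W'}$ independently, and write $\E_t$ for the total expectation. Gaussian integration by parts gives
\[
\frac d{dt}\E_tF(x,x')=\beta^2p\,\E_t\bigl[F(x,x')\{\chi(x,x')-\chi(x,y')-\chi(y,x')+\chi(y,y')\}\bigr].
\]
Take $F=e^{apR}$ with $a\ge0$. The four pairs have the same law, so by rearrangement the derivative is at most $4\beta^2p\,\E_t[Re^{apR}]$. Hence $\E_t\exp\{(1/4-4\beta^2t)pR\}$ is nonincreasing for $0\le t\le1/(16\beta^2)$. At $t=0$, the points $x,x'$ are independent and uniform by rotational invariance, so this expectation is at most $2^{d/2}$. With $t_0=1/(32\beta^2)$, we get $\E_{t_0}R=O(1/p)$.

Next, $\E_tR=\sum_k\E\langle M_k(W),M_k(W')\rangle$, where $M_k(W)=\int x_kx_k^\top\,d\pi_W$. By the Hermite expansion, this is a power series in $t$ with nonnegative coefficients. H\"older's inequality gives $\E_{t_0^\theta}R\le(\E_{t_0}R)^\theta d^{1-\theta}$ for $0<\theta\le1$. Thus $\E_tR\to0$ for every fixed $t\in[t_0,1)$.

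Let $W^j=\sqrt t\,\cW+\sqrt{1-t}\,\widetilde W^j$ for $j\le s$, with independent standard Gaussian tensors $\widetilde W^j$, and draw $x^j\sim\pi_{W^j}$ conditionally independently. Each $x^j$ is marginally uniform, and $\E R(x^i,x^j)\to0$ for $i\ne j$. So the tuple is $\tau$-separated with probability tending to one.

It remains to bound its value. The points within distance $1/\beta$ of a maximizer in every mode have uniform measure at least $(3\beta)^{-dp}$, and on them $H_W\ge(1-d/\beta)\max H_W$. By convexity of the log-partition function,
\[
\int H_W\,d\pi_W\ge\frac1{\beta p}\log\int e^{\beta pH_W}
\ge\Bigl(1-\frac d\beta\Bigr)\max H_W-\frac{d\log(3\beta)}\beta.
\]
Also $\E H_\cW(x^j)=\sqrt t\,\E H_{W^j}(x^j)$, because $\E[\cW\mid W^j,x^j]=\sqrt t\,W^j$. Since $\max H_\cW$ is bounded in $L^2$, the event that separation fails contributes $o(1)$ to all these expectations. By \eqref{eq:inj}, the limit inferior in the lemma is at least
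\[
s\sqrt t\,\bigl\{(1-d/\beta)h-d\log(3\beta)/\beta\bigr\}.
\]
Let $t\to1$ and then $\beta\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Restricting to the mode subspaces, we may assume $G\in(\RR^r)^{\otimes d}$. Suppose first that $G=\sum_{i\le r}w_i\bigotimes_ka_{k,i}$, with $w_i>0$ and unit factors. The factor matrices $A_k$ are invertible, since the unfoldings have rank $r$. Put
\[
\Gamma_k=A_k^\top A_k,\qquad\omega^{2r}=\prod_iw_i^2\prod_k\det\Gamma_k,\qquad\omega>0.
\]

We first show that $\omega\ge1-o(1)$, by a Kempf--Ness type argument. There are matrices $B_k$ with $|\det B_k|=1$ that map $G$ to $\omega$ times the diagonal tensor $I_r^{(d)}$ with unit diagonal entries. Let the singular values of $B_k$ be $e^{x_{k,1}},\ldots,e^{x_{k,r}}$, so that $\sum_ax_{k,a}=0$. Writing $G$ in the bases of right singular vectors gives
\[
r\omega^2=\sum_{\iota}G_\iota^2\exp\Bigl(2\sum_kx_{k,\iota_k}\Bigr).
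\]
Every subsequence has a further subsequence along which these coordinates converge. Since $\mat_kG\,(\mat_kG)^\top\to I$, the numbers $\pi_\iota=\lim G_\iota^2/r$ form a probability distribution with uniform marginals. Moreover, $G_\iota^2\ge(1-o(1))r\pi_\iota$ for every $\iota$. Jensen's inequality now gives $\omega^2\ge1-o(1)$.

Let $\circ$ denote the entrywise product. Oppenheim's inequality gives $\det(\Gamma_2\circ\cdots\circ\Gamma_d)\ge\det\Gamma_2$. Hence
\[
1+o(1)=\det\bigl\{\mat_1G\,(\mat_1G)^\top\bigr\}
=\det\Gamma_1\,\det(\Gamma_2\circ\cdots\circ\Gamma_d)\prod_iw_i^2
\ge\frac{\omega^{2r}}{\prod_{k\ge3}\det\Gamma_k}.
\]
Each $\det\Gamma_k$ is at most $1$, so $\det\Gamma_k\to1$ for $k\ge3$. Since $d\ge3$, permuting the modes gives this for all $k$. As $\tr\Gamma_k=r$, the AM--GM inequality yields $\Gamma_k\to I$. The singular values of $\mat_1G$ are then $w_i(1+o(1))$, so $w_i\to1$.

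In particular, there is $\epsilon_0>0$ such that every tensor of rank $r$ in $(\RR^r)^{\otimes d}$ whose unfoldings have all singular values within $\epsilon_0$ of $1$ has weights at most $2$. A general $G$ as in the lemma is eventually a limit of such tensors. Their components are bounded, so $G\in\fC_r$, and the first case applies.

Finally, let $V=\bigotimes_kv_k$. For each $k$, Cauchy--Schwarz in two other modes gives
\[
|\langle G,V\rangle|\le(1+o(1))\max_i|\langle a_{k,i},v_k\rangle|.
\]
So $v_k=\pm a_{k,i(k)}+o(1)$ for some $i(k)$. Since $\Gamma_k\to I$ and $\langle G,V\rangle\to1$, the indices $i(k)$ coincide and the signs multiply to $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Write $Z_j=w_j\bigotimes_ka_{k,j}$ and $\widehat Z_j=\widehat w_j\widehat V_j$, with $\widehat V_j=\bigotimes_k\widehat a_{k,j}$ and unit factors. We have $\sigma_r(\mat_kZ)\ge c_0^3$. Hence $\mat_k\widehat Z$ eventually has rank $r$, and its column space contains all the $\widehat a_{k,j}$. By Wedin's theorem, this space is within $o(1)$ of the column space of $A_k$.

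Apply $\diag(w)^{-1}A_1^+$ in mode $1$ and the pseudoinverse $A_k^+$ in each other mode. These bounded maps send $Z$ to $I_r^{(d)}$ and $\widehat Z$ to $I_r^{(d)}+o(1)$. By Lemma~\ref{lem:flat}, after relabeling, the image of $\widehat Z_j$ converges to the $j$th diagonal component. Therefore $\widehat a_{k,j}=\pm a_{k,j}+o(1)$ for $k\ge2$. Exchanging modes $1$ and $2$ gives the same for $k=1$, with the same labeling because mode $3$ determines it. In particular, the matrices $\widehat A_k^+$ are bounded.

Fix $j$. Let $y$ be the $j$th row of $\widehat A_2^+$ and $y'$ the $j$th row of $A_3^+$. Contract $\widehat Z-Z$ with $y$ in mode $2$ and with $y'$ in mode $3$. The first contraction removes every $\widehat Z_i$ with $i\ne j$, and the second removes every $Z_i$ with $i\ne j$. Then apply $I-\widehat a_{1,j}\widehat a_{1,j}^\top$ in mode $1$, which removes $\widehat Z_j$. Since $|\langle a_{2,j},y\rangle|\to1$, we obtain
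\[
w_j\bigl\|(I-\widehat a_{1,j}\widehat a_{1,j}^\top)a_{1,j}\bigr\|\longrightarrow0.
\]
The same holds in every mode, so $Z_j=w_j'\widehat V_j+o(1)$ for some real $w_j'$. It follows that $\sum_j(\widehat w_j-w_j')\widehat V_j\to0$. Contracting with $y$ in mode $2$ gives $\widehat w_j-w_j'\to0$, and hence $\widehat Z_j-Z_j\to0$.
\end{proof}

\end{document}
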